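\documentclass[a4paper,fleqn,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\nbd}{\mathcal{N}}
\newcommand{\chan}{\mathcal{I}}
\newcommand{\lap}{\mathsf{L}}
\newcommand{\WV}{\mathsf{V}}
\newcommand{\obs}{\mathsf{O}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\ts}{\mathsf{t}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Consensus over Clustered Networks Using Arbitrarily Slow Non-Pathological Sampling and Unsynchronized Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
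\maketitle

\begin{abstract}
Zegers and Phillips proved that identical linear agents on a connected, undirected clustered network reach consensus exponentially from asynchronous samples of summed relative outputs, provided a network-wide matrix inequality is feasible.
We replace that inequality by strictly weaker structural conditions, using a different linear hybrid controller that receives the same samples, sends no messages, and needs no common time origin.
If the agents are stabilizable and no admissible sampling sequence hides a non-decaying free response, the consensus set is made globally exponentially stable and input-to-state stable, however unstable the agents and however slow the sampling.
When all timers have the same bounds, these conditions are necessary even for centralized nonlinear controllers.
When the eigenvalues in the closed right half-plane are real, stabilizability and detectability are necessary and sufficient for all timer bounds.
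If the agents are controllable and no free response can be hidden, consensus is reached in a fixed time, which is linear in the network diameter for clusters of bounded tree-depth.
Finally, under the stability conditions with common timer bounds, all agents can run one controller that depends on the network only through a bound on its size.
The transients and noise gains of these designs may be large.
\end{abstract}

\noindent\textbf{Keywords:} Multi-Agent Systems; Decentralized Control; Asynchronous Sampling; Stability of Hybrid Systems

\section{Introduction}
\subsection{Motivation}
Large networks of devices and vehicles are often organized as teams of teams.
Each team, and each link between teams, samples at a rate set by its hardware, and no two need agree on the time of day.
A consensus protocol for such a multi-agent system (MAS) usually comes with a maximum allowable transmission interval (MATI), which may be much shorter than the hardware can deliver.
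It is then important to know whether the MATI is a limit of the available information or only of the chosen protocol.

\subsection{Background}
Consensus of linear time-invariant (LTI) agents over clustered networks is studied in~\cite{Pham}, with continuous communication inside clusters.
For asynchronous sampling, the works~\cite{PS,XSR,Menard} give sufficient conditions in the form of matrix inequalities or upper bounds on the sampling intervals.
Arbitrary bounded intervals are allowed for single integrators in~\cite{XW}, and for more general agents in~\cite{AT,BMZ}, where the agents have local measurements and exchange controller variables.

Exponentially unstable agents are harder to coordinate.
With a constant common gain, the tolerable instability of single-input discrete-time agents is limited by the Laplacian eigenratio~\cite{YX}.
The recent result in~\cite{CLH} for switching networks also bounds the instability.
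Time-varying gains are known to enlarge what decentralized control can do~\cite{AM}.
In particular, gains built from the reciprocals of the Laplacian eigenvalues give finite-time consensus~\cite{Kib,HJOV}, also for high-order agents~\cite{DYC}.
These finite-time schemes require all agents to step through the gains together.
For a single plant, fixed-time stabilization from sampled outputs is obtained in~\cite{ZF}.

\subsection{Comparison to Previous Work}
The closest result is Theorem~1 of Zegers and Phillips~\cite{ZP}.
There, every agent and every inter-cluster has its own timer, and each agent applies a static gain to filtered samples of summed relative outputs.
The consensus set is globally exponentially stable (GES) if a timer-dependent matrix inequality holds, whose size grows with the network.
A constructive design, less frequent measurements, and the effect of the cluster structure are listed in~\cite{ZP} as future work.

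We keep the agents, the network, the sampling sequences, and the sampled signals of~\cite{ZP}, and we change the controller.
Our hypotheses hold whenever the matrix inequality of~\cite{ZP} is feasible (Proposition~\ref{prop:ZP}).
A change of controller cannot be avoided.
For $N\geq4$ scalar agents with pole $\lambda>0$ on a path, the controller of~\cite{ZP} needs sampling intervals shorter than $\pi^2/(\lambda(N-2)^2)$ whatever its gains, while ours admits any finite bound (Section~\ref{sec:example}).

\subsection{Control Strategy Description \& Contributions}
Each agent fits a free response to its most recent samples, occasionally performs a short maneuver, and otherwise applies no input.
A fit is corrupted when a neighbor has recently maneuvered, and the agent does not know when this has happened.
In the main design, the waiting times are nested so that faster agents come to rest between two maneuvers of a slower one.
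The gains are chosen so that the network then carries out Gaussian elimination on its own Laplacian.

Several ingredients are classical: state reconstruction from irregular samples~\cite{WLYGX}, generalized holds~\cite{Kab}, act-and-wait control~\cite{Ins}, sequential loop closing~\cite{Mayne}, and nested dissection~\cite{George}.
Our second design combines the gains of~\cite{Kib,HJOV} with a rendezvous idea from asynchronous wake-up scheduling~\cite{ZHS}.
To our knowledge, the following results are new.
\begin{enumerate}
\item For stabilizable agents and non-pathological timers of any length, an explicit controller renders the consensus set GES and input-to-state stable (ISS), with no messages and no common time origin (Theorems~\ref{thm:main} and~\ref{thm:iss}).
\item If the timers share their bounds, or satisfy a Nyquist-type bound that is void for real eigenvalues, our conditions are necessary for every causal controller. This holds for each prescribed decay rate (Theorem~\ref{thm:converse}).
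\item For controllable agents whose timers hide no free response, consensus is reached in fixed time. For a given sample memory, common timer bounds, and clusters of bounded tree-depth, this time has optimal order in the diameter (Corollary~\ref{cor:time}).
\item For stabilizable agents and a common non-pathological sampling interval, one controller serves every agent of every network of at most a given size. The local clocks must have equal rates, but their offsets are arbitrary (Theorem~\ref{thm:anon}).
\end{enumerate}

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting and the assumptions.
Section~\ref{sec:model} builds the controller, Section~\ref{sec:stability} proves the main results, and Section~\ref{sec:robust} adds perturbations.
Section~\ref{sec:example} gives examples and discusses limitations.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
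Let $[N]\coloneqq\{1,\dots,N\}$ and $\ZZ_P\coloneqq\ZZ/P\ZZ$.
Parentheses stack vectors, and $\Vert\cdot\Vert$ is the Euclidean norm or its induced norm.
The distance from $\xi$ to a set $\attr$ is $\vert\xi\vert_\attr$.
A dagger denotes the Moore--Penrose inverse.
Sets used as subscripts select sub-vectors and sub-matrices.
Matrices indexed by agents act on stacked vectors blockwise; for example, $\lap x$ means $(\lap\otimes I_n)x$.
The columns of $\WV\in\RR^{N\times(N-1)}$ form an orthonormal basis of the vectors with zero sum.

\subsection{Graphs}
The Laplacian of a directed graph on $\verts\coloneqq[N]$ is given by $(\lap f)_p\coloneqq\sum_{q\to p}(f_p-f_q)$, where the sum runs over the in-neighbors of $p$.
A \emph{root} is a node from which every node can be reached.
For $S\subseteq\verts$, let $\partial S$ be the set of nodes outside $S$ with an arc into $S$.
We use two standard facts.

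\begin{lemma}\label{lem:graph}
If $o$ is a root and $\varnothing\neq S\subseteq\verts\setminus\{o\}$, then $\lap_{SS}$ is invertible and the diagonal entries of $\lap_{SS}^{-1}$ are nonzero.
If there is no root, then $\lap f=0$ for some non-constant $f\in\RR^N$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

The \emph{tree-depth} of an undirected graph is defined recursively~\cite{NO}.
It is $0$ if there are no nodes, and it is the maximum over the components if the graph is disconnected.
For a connected graph, it is one plus the least tree-depth obtainable by deleting one node.
It does not increase on passing to sub-graphs.

\subsection{Cluster and Inter-Cluster Sub-Graphs}
As in~\cite{ZP}, a \emph{clustered network} is a static, undirected, connected graph $\graph$ on $N\geq2$ nodes, with a partition of $\verts$ into clusters that induce connected sub-graphs.
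The edges joining two given clusters, if there are any, form an inter-cluster.
There is one sampling timer for each agent and one for each inter-cluster, and we index all of them by $c$.

A \emph{channel} is a pair $(p,c)$ of one of two kinds.
If $c$ is the timer of agent $p$, then $\nbd_{pc}$ is the set of neighbors of $p$ in its own cluster.
If $c$ is the timer of an inter-cluster, then $\nbd_{pc}$ is the set of nodes joined to $p$ by an edge of that inter-cluster.
These sets may be empty, and each neighbor of $p$ lies in exactly one of them.
For a set $\chan$ of channels, $\graph_\chan$ is the directed graph with an arc $q\to p$ whenever $q\in\nbd_{pc}$ for some $(p,c)\in\chan$.

\subsection{Hybrid Systems}
We use hybrid systems and their solutions in the sense of~\cite{GST}.
The state obeys $\dot\xi=f(\xi)$ on a flow set $C$ and $\xi^+\in G(\xi)$ on a jump set $D$.
Solutions are parameterized by ordinary time $t$ and the number of jumps $j$.

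\begin{definition}
A closed set $\attr$ is GES if all maximal solutions are complete and there are $\kappa',\alpha'>0$ such that all solutions satisfy $\vert\xi(t,j)\vert_\attr\leq\kappa'e^{-\alpha'(t+j)}\vert\xi(0,0)\vert_\attr$.
For a perturbed system, we call $\attr$ ISS if this bound holds after adding a constant multiple of the supremum norm of the perturbation.
\hfill$\triangle$
\end{definition}

\section{Problem Formulation}\label{sec:problem}
Agent $p\in\verts$ has the dynamics
\begin{equation}\label{eq:agent}
\dot x_p=Ax_p+Bu_p,\qquad y_p=Hx_p,
\end{equation}
with $x_p\in\RR^n$, $u_p\in\RR^d$, $y_p\in\RR^m$, and known matrices $A$, $B$, $H$.
Timer $c$ has bounds $0<T_1^c\leq T_2^c$.
A sequence of sampling instants is \emph{admissible} for $c$ if it starts in $[0,T_2^c]$ and has increments in $[T_1^c,T_2^c]$.
At these instants, channel $(p,c)$ delivers $He_{pc}$ to agent $p$, where
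\begin{equation*}
e_{pc}\coloneqq\sum_{q\in\nbd_{pc}}(x_q-x_p).
\end{equation*}
These are the signals used by the controller of~\cite{ZP}.
An agent receives nothing else.
It can measure elapsed time exactly, but it shares no time origin with the others.

Let $x^\circ\coloneqq\WV^\top x$, which vanishes exactly at consensus.
Fix a rate $\gamma\geq0$.
The objective is to make $x^\circ$ and the linear controller states decay faster than $e^{-\gamma t}$, uniformly over all admissible sequences.
The case $\gamma=0$ is the problem of~\cite{ZP}.

Write $\RR^n=X\oplus X'$, where $X$ and $X'$ are the real spectral subspaces of $A$ for the eigenvalues with real part at least $-\gamma$ and less than $-\gamma$, respectively.
We assume $X\neq\{0\}$, since otherwise no control is needed.
Observe that
\begin{equation}\label{eq:nodecay}
e^{\gamma t}e^{At}v\not\to0\quad\text{as }t\to\infty,\qquad\text{for all }v\in X\setminus\{0\}.
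\end{equation}
Let $\omega\geq0$ be the largest imaginary part of an eigenvalue of $A$ on $X$.

\begin{definition}\label{def:regular}
An interval $[T_1,T_2]\subset(0,\infty)$ is \emph{pathological} if there are $v\in X\setminus\{0\}$ and a sequence $0=t_0<t_1<\cdots$ with increments in $[T_1,T_2]$ such that $He^{At_k}v=0$ for all $k$.
Otherwise it is \emph{regular}.
The same terms apply to a timer with these bounds and to its channels.
\hfill$\triangle$
\end{definition}

Our assumptions are the following.
\begin{itemize}
\item[(A1)] $X$ is contained in the reachable subspace of $(A,B)$.
\item[(A2)] The directed graph of all regular channels has a root.
\end{itemize}
Assumption (A1) says that every uncontrollable eigenvalue has real part less than $-\gamma$.
For $\gamma=0$ it is stabilizability.
Since $\graph$ is connected, (A2) holds whenever all timers are regular.
The next lemma, a variant of known facts on sampled observability~\cite{KHN,WLYGX}, shows that regularity does not force fast sampling.

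\begin{lemma}\label{lem:regular}
The following items hold.
\begin{enumerate}
\item If $[T_1,T_2]$ is regular, there is an integer $\nu\geq1$ such that no $v\in X\setminus\{0\}$ makes $He^{At}v$ vanish at $\nu$ instants with increments in $[T_1,T_2]$.
\item If $X$ contains a nonzero unobservable vector, every interval is pathological.
\item Otherwise, every interval with $\omega T_2<\pi$ is regular, and $\nu=\dim X$ works if $\omega=0$. Moreover, every $T>0$ outside a discrete set is an interior point of a regular interval. \hfill$\triangle$
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\section{Hybrid System Modeling}\label{sec:model}
Assume (A1) and (A2).
Choose any set $\chan$ of regular channels such that $\graph_\chan$ has a root, and let $\lap$ be the Laplacian of $\graph_\chan$.
Channels and timers not occurring in $\chan$ are ignored by the controller.
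Let $T_{\min}$ and $T_{\max}$ be the least $T_1^c$ and the largest $T_2^c$ of the timers in use.
Let $\nu$ satisfy Item~1 of Lemma~\ref{lem:regular} for all of them.
Choose a maneuver duration $h>0$, and set
\begin{equation*}
W\coloneqq h+\nu T_{\max}.
\end{equation*}

\subsection{Timer Mechanisms}
The vector $\tau_c\in\RR^\nu$ records the ages of the last $\nu$ samples of timer $c$.
It lies in the compact set defined by $\tau_{c,1}\in[0,T_2^c]$ and $\tau_{c,l+1}-\tau_{c,l}\in[T_1^c,T_2^c]$ for $l<\nu$, and it obeys
\begin{equation}\label{eq:tau}
\dot\tau_c=(1,\dots,1),\qquad \tau_c^+=(0,\tau_{c,1},\dots,\tau_{c,\nu-1}),
\end{equation}
where a jump is allowed if $\tau_{c,1}\geq T_1^c$.
The resulting jump times are exactly the admissible sequences.

Agent $p$ also has a private action timer $s_p\in[0,\Theta_2^p]$ and a counter $k_p\in\ZZ_P$, with
\begin{equation}\label{eq:s}
(\dot s_p,\dot k_p)=(1,0),\qquad (s_p^+,k_p^+)=(0,k_p+1),
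\end{equation}
where a jump is allowed if $s_p\geq\Theta_1^p$.
We call such a jump an \emph{action} of agent $p$.
The integer $P\geq1$ and the bounds $W\leq\Theta_1^p\leq\Theta_2^p$ are design parameters.
All timers and counters have arbitrary initial values.

\subsection{Consensus Controller Design}\label{sec:design}
For $(p,c)\in\chan$, agent $p$ keeps a buffer $Y_{pc}\in(\RR^m)^\nu$.
It changes only when timer $c$ jumps, by
\begin{equation}\label{eq:Y}
Y_{pc}^+=(He_{pc},Y_{pc,1},\dots,Y_{pc,\nu-1}).
\end{equation}
The map $\obs(\tau_c)\colon X\to(\RR^m)^\nu$, $v\mapsto(He^{-A\tau_{c,l}}v)_{l\in[\nu]}$, is injective by the choice of $\nu$.
Hence $\obs(\tau_c)^\dagger$ is a left inverse that is continuous in $\tau_c$.
The estimate of agent $p$ is
\begin{equation}\label{eq:ehat}
\hat e_p\coloneqq\sum_{c\colon(p,c)\in\chan}\obs(\tau_c)^\dagger Y_{pc}\in X.
\end{equation}
The agent has two registers $w_p,\mu_p\in X$, which flow by $\dot w_p=0$ and $\dot\mu_p=A\mu_p$.
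Its \emph{program} is a cyclic list of $P$ instructions.
At an action, it executes instruction number $k_p$, which has one of the following forms with $g\in\RR$:
\begin{equation}\label{eq:instr}
(w_p^+,\mu_p^+)=
\begin{cases}
(g\hat e_p,\,0) & \text{for }\mathtt{fix}(g),\\
(0,\,\hat e_p) & \text{for }\mathtt{read},\\
(g\mu_p,\,\mu_p) & \text{for }\mathtt{act}(g).
\end{cases}
\end{equation}
The control input is
\begin{equation}\label{eq:u}
\begin{aligned}
u_p&\coloneqq K(s_p)w_p,\qquad K(s)\coloneqq\max\{h-s,0\}\,B^\top e^{-A^\top s}\mathsf{G}^\dagger,\\
\mathsf{G}&\coloneqq\int_0^h(h-s)e^{-As}BB^\top e^{-A^\top s}\,ds.
\end{aligned}
\end{equation}

We now define the \emph{nested design}, in which $P=1$ and agent $p$ always executes $\mathtt{fix}(g_p)$.
The other instructions are needed only for the common program of Theorem~\ref{thm:anon}.
Pick a root $o$ of $\graph_\chan$, and set $g_o\coloneqq0$, $\Theta_1^o\coloneqq W$, and $\Theta_2^o\coloneqq2W$.
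The remaining parameters are assigned by a recursion that starts from $S=\verts\setminus\{o\}$ and also returns a time $\ts(S)$.
Let $\ts(\varnothing)\coloneqq0$.
A nonempty set $S$ is processed by either of two steps, the second of which is always available.
\begin{itemize}
\item \textbf{Split.} Partition $S$ into nonempty sets $S_1$ and $S_2$ with no arc from $S_2$ to $S_1$, and process both. Set $\ts(S)\coloneqq\ts(S_1)+\ts(S_2)$. If there is no arc from $S_1$ to $S_2$ either, set $\ts(S)\coloneqq\max\{\ts(S_1),\ts(S_2)\}$ instead.
\item \textbf{Pivot.} Choose $p\in S$ and process $S'\coloneqq S\setminus\{p\}$. Then select
\begin{equation}\label{eq:pivot}
g_p\coloneqq[\lap_{SS}^{-1}]_{pp},\qquad \ts(S')+W<\Theta_1^p\leq\Theta_2^p,\qquad \ts(S)\coloneqq2\ts(S')+W+\Theta_2^p.
\end{equation}
\end{itemize}
By Lemma~\ref{lem:graph}, the gain in~\eqref{eq:pivot} is well defined and nonzero.

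\subsection{Closed-Loop Hybrid System}
Let $z\coloneqq(x^\circ,Y,w,\mu)$, $\vartheta\coloneqq(\tau,s,k)$, and $\xi\coloneqq(z,\vartheta)$.
Each $e_{pc}$ is a linear function of $x^\circ$.
Thus~\eqref{eq:agent} and~\eqref{eq:tau}--\eqref{eq:u} define a hybrid system $\hyb$ with state $\xi$.
Its flow set is the whole state space, and its jump set consists of the states at which some timer may jump.
At a jump, any one such timer is updated together with its buffers or registers.
The flow map is continuous, and the jump map is a finite union of continuous maps on closed sets, so $\hyb$ satisfies the hybrid basic conditions~\cite[Assumption~6.5]{GST}.

The timing state $\vartheta$ evolves in a compact set, independently of $z$.
Given $\vartheta$, the flows and jumps are linear in $z$, with uniformly bounded coefficients.
The set to be stabilized is the compact set
\begin{equation*}
\attr\coloneqq\{\xi\colon z=0\},\qquad\text{for which }\vert\xi\vert_\attr=\Vert z\Vert.
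\end{equation*}

The analysis uses a variable that accounts for the unfinished part of a maneuver:
\begin{equation*}
\chi_p\coloneqq x_p+R(s_p)w_p,\qquad R(s)\coloneqq\int_s^\infty e^{A(s-r)}BK(r)\,dr.
\end{equation*}
Here $x$ is any solution of~\eqref{eq:agent} with the given disagreement $x^\circ$.
We have $dR/ds=AR-BK$, and $K$ and $R$ vanish for $s\geq h$.
The range of $\mathsf G$ is the reachable subspace, so (A1) gives $R(0)w=\mathsf G\mathsf G^\dagger w=w$ for all $w\in X$.
Since $s_p\geq h$ just before an action,
\begin{equation}\label{eq:chi}
\dot\chi_p=A\chi_p\ \text{ during flows},\qquad \chi_p^+=\chi_p+w_p^+\ \text{ at actions of }p,
\end{equation}
and other jumps leave $\chi_p$ unchanged.

An action with $w_p^+\neq0$ is called a \emph{move}.
We write $\chi(t^-)$ for the value of $\chi$ before all jumps at time $t$.
A solution is \emph{reduced} if $\chi_q-\chi_p\in X$ for all $p,q$ initially.
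By~\eqref{eq:chi}, this then holds at all times.
If $X=\RR^n$, every solution is reduced.

\section{Stability Analysis}\label{sec:stability}
The first three lemmas hold for arbitrary programs.
Let $N^\ast$ be the total number of sampling and action timers in $\hyb$.

\begin{lemma}\label{lem:complete}
Every maximal solution of $\hyb$ is defined for all $t\geq0$, and it jumps at most $N^\ast(1+\ell/T_{\min})$ times in any time interval of length $\ell$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Consecutive jumps of one timer are at least $T_{\min}$ apart, which gives the count.
A solution can flow unless some timer is at its upper bound, and then it can jump.
Jumps preserve the state space, and the linear flow has no finite escape time.
Hence a solution with a bounded domain can be extended.
\end{proof}

\begin{lemma}\label{lem:exact}
Consider a reduced solution, and let $a\geq0$ and $t>a+W$.
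Suppose that neither $p$ nor any of its in-neighbors in $\graph_\chan$ moves during $(a,t)$.
Then, at every hybrid time $(t,j)$ and for every $(p,c)\in\chan$,
\begin{equation*}
Y_{pc}=\obs(\tau_c)\sum_{q\in\nbd_{pc}}\big(\chi_q(t^-)-\chi_p(t^-)\big).
\end{equation*}
Consequently, $\hat e_p=-(\lap\chi(t^-))_p$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Let $q$ be $p$ or one of its in-neighbors, and consider a time in $(a+h,t)$.
If $q$ has acted after time $a$, then $w_q=0$; otherwise $s_q>h$.
In both cases $u_q=0$ and $x_q=\chi_q$.
Since $x$ is continuous, $e_{pc}(t)$ equals the sum in the statement, which lies in $X$.
Moreover, $e_{pc}(t')=e^{A(t'-t)}e_{pc}(t)$ for $t'\in[a+h,t]$.

As $t>\nu T_{\max}$, timer $c$ has jumped at least $\nu$ times.
Thus $Y_{pc}$ holds true samples and $\tau_c$ holds their true ages.
The ages are at most $\nu T_{\max}$, so all these samples were taken in $(a+h,t]$.
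This proves the formula for $Y_{pc}$, and~\eqref{eq:ehat} gives the formula for $\hat e_p$.
\end{proof}

\begin{lemma}\label{lem:ges}
Suppose there is $t^\ast$ such that every reduced solution satisfies $z(t,j)=0$ for $t>t^\ast$.
Then there are $\kappa>0$ and $\alpha>\gamma$ such that every solution satisfies
\begin{equation}\label{eq:rate}
\vert\xi(t,j)\vert_\attr\leq\kappa e^{-\alpha t}\vert\xi(0,0)\vert_\attr,
\end{equation}
and $\attr$ is GES for $\hyb$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection onto $X'$ along $X$, and let $\zeta\coloneqq(\WV^\top\otimes\Pi)\chi$.
This is a linear function of $z$ with bounded coefficients, and it vanishes exactly on reduced solutions.
By~\eqref{eq:chi} and $\Pi w_p^+=0$, it obeys $\dot\zeta=(I\otimes A)\zeta$ and never jumps.
Its blocks lie in $X'$, so $\Vert\zeta(t)\Vert\leq\kappa_0e^{-\alpha t}\Vert z(0,0)\Vert$ for some $\kappa_0>0$ and $\alpha>\gamma$.
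By Lemma~\ref{lem:complete}, there is $\kappa_1$ such that $\Vert z\Vert$ grows by at most the factor $\kappa_1$ over any time span of length $t^\ast+1$, along any solution.
This covers $t\leq t^\ast+1$.

For $t>t^\ast+1$, pick a hybrid time with ordinary time $t_0\coloneqq t-t^\ast-1$.
At that time write $z=z'+z''$, where $z''\coloneqq(\zeta(t_0),0,0,0)$.
Continue both parts with the timing of the given solution.
The value of $\zeta$ at $z''$ is $\zeta(t_0)$, so the solution issued from $z'$ is reduced and has vanished by time $t$.
By linearity,
\begin{equation*}
\Vert z(t,j)\Vert\leq\kappa_1\Vert\zeta(t_0)\Vert\leq\kappa_0\kappa_1e^{\alpha(t^\ast+1)}e^{-\alpha t}\Vert z(0,0)\Vert.
\end{equation*}
This proves~\eqref{eq:rate}.
Finally, Lemma~\ref{lem:complete} gives completeness and $t+j\leq N^\ast+(1+N^\ast/T_{\min})t$, so $\attr$ is GES.
\end{proof}

We can now state the main result.

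\begin{theorem}\label{thm:main}
Consider any clustered network, any timer bounds, and any $\gamma\geq0$ for which (A1) and (A2) hold.
Under the nested design, $\attr$ is GES for $\hyb$, and~\eqref{eq:rate} holds with some $\alpha>\gamma$.
The control inputs decay at the same rate.
If, in addition, $X=\RR^n$, then every solution lies in $\attr$ for all $t>t^\ast\coloneqq2\,\ts(\verts\setminus\{o\})$.
\hfill$\triangle$
\end{theorem}
\begin{proof}
Fix a maximal reduced solution.
We prove the following by induction over the sets $S$ in the recursion.

\smallskip
\noindent\textbf{Claim.} If $0\leq a<b\leq\infty$ and no agent of $\partial S$ moves during $(a,b)$, then during $(a+\ts(S),b)$ no agent of $S$ moves and $(\lap\chi)_S=0$.
\smallskip

The claim is void for $S=\varnothing$, and we may assume $b>a+\ts(S)$.

For a split, $\partial S_1\subseteq\partial S$ and $\partial S_2\subseteq\partial S\cup S_1$.
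Apply the claim to $S_1$ on $(a,b)$, and then to $S_2$ on $(a+\ts(S_1),b)$.
If there is no arc from $S_1$ to $S_2$, apply it to both sets on $(a,b)$.

For a pivot $p$, let $t'\coloneqq\ts(S')$, and define
\begin{equation}\label{eq:eps}
\epsilon\coloneqq\big[\lap_{SS}^{-1}(\lap\chi)_S\big]_p=\chi_p+\big[\lap_{SS}^{-1}\lap_{S,\partial S}\,\chi_{\partial S}\big]_p.
\end{equation}
The first expression shows that
\begin{equation}\label{eq:schur}
(\lap\chi)_{S'}=0\quad\Longrightarrow\quad\epsilon=g_p(\lap\chi)_p.
\end{equation}
The second expression in~\eqref{eq:eps} does not involve $\chi_{S'}$.
Hence, during $(a,b)$, the vector $\epsilon$ flows by $\dot\epsilon=A\epsilon$ and jumps only at actions of $p$, where $\epsilon^+=\epsilon+w_p^+$.

Let $t\in(a+t'+W,b)$ be an action time of $p$, and put $a'\coloneqq\max\{a,t-\Theta_1^p\}$.
Then $t>a'+t'+W$ by~\eqref{eq:pivot}.
No agent of $\partial S\cup\{p\}$ moves during $(a',t)$, and this set contains $\partial S'$.
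By induction, during $(a'+t',t)$ no agent of $S'$ moves and $(\lap\chi)_{S'}=0$.
The in-neighbors of $p$ lie in $S'\cup\partial S$, so Lemma~\ref{lem:exact} applies on $(a'+t',t)$.
Together with~\eqref{eq:schur}, it gives
\begin{equation*}
w_p^+=g_p\hat e_p=-g_p(\lap\chi(t^-))_p=-\epsilon(t^-).
\end{equation*}
The first such action therefore sets $\epsilon$ to zero, and the later ones are not moves.
The first one occurs no later than $a''\coloneqq a+t'+W+\Theta_2^p$.
Thus $\epsilon=0$ and $p$ does not move during $(a'',b)$.

Apply the induction hypothesis to $S'$ on $(a'',b)$.
During $(a''+t',b)$, no agent of $S'$ moves and $(\lap\chi)_{S'}=0$.
By~\eqref{eq:schur} and $g_p\neq0$, also $(\lap\chi)_p=0$ there.
Since $a''+t'=a+\ts(S)$, the claim follows.

Now take $S=\verts\setminus\{o\}$.
The root never moves, so the claim applies with $(a,b)=(0,\infty)$.
After time $\ts(S)$, no agent moves and $\lap_{SS}(\chi_p-\chi_o)_{p\in S}=(\lap\chi)_S=0$.
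By Lemma~\ref{lem:graph}, all the $\chi_p$ agree from then on.
The recursion gives $\ts(S)\geq2W$ and $\ts(S)\geq\Theta_2^p$ for every $p\in\verts$.
Hence every agent acts during $(\ts(S),2\ts(S)]$, and these actions are not moves.
For $t>2\ts(S)$ we obtain $w=\mu=0$, and therefore $x=\chi$ and $x^\circ=0$.
Lemma~\ref{lem:exact} gives $Y=0$ as well.

Thus every reduced solution has $z=0$ for $t>t^\ast$, and Lemma~\ref{lem:ges} applies.
The statement on the inputs follows from~\eqref{eq:u}, because $K$ is bounded.
\end{proof}

The freedom in the recursion shows how the cluster structure affects the settling time.

\begin{corollary}\label{cor:time}
Suppose $X=\RR^n$, $(A,B)$ is controllable, and all timers are regular.
Let $\Delta$ be the diameter of $\graph$, and let every cluster sub-graph have tree-depth at most $k$.
Then the nested design can be carried out with
\begin{equation}\label{eq:time}
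t^\ast\leq3(3^k-1)(\Delta+1)W.
\end{equation}
Conversely, suppose $T\in[T_1^c,T_2^c]$ for all $c$.
No deterministic causal controllers, each using only its own agent's samples and the time, can guarantee consensus at a time $t\leq\Delta T/2$.
\hfill$\triangle$
\end{corollary}
\begin{proof}
Fix an agent $o$.
The \emph{level} of a cluster is the least number of inter-cluster edges on a path to it from $o$, so there are at most $\Delta+1$ levels.
Let $\chan$ consist of the channels inside clusters and the inter-cluster channels through which an agent observes a cluster of lower level.
Clusters are connected, so $o$ is a root of $\graph_\chan$, and every arc between clusters increases the level.

Split $\verts\setminus\{o\}$ by level, which adds the times.
Split each level by cluster, which takes their maximum.
Inside a cluster, follow the definition of tree-depth: split disconnected sets, and pivot on an optimal node of a connected set.
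Choose $\Theta_2^p=\ts(S')+2W$, so that a pivot gives $\ts(S)=3\ts(S')+3W$.
By induction, a subset of a cluster that induces a sub-graph of tree-depth at most $k$ has $\ts(S)\leq\frac32(3^k-1)W$.
This proves~\eqref{eq:time}.

For the converse, let all sampling timers fire at $T,2T,\dots$, and fix the initial states and private timing of the controllers.
By induction on $l\geq0$, the trajectory $x_p$ on $[0,(l+1)T]$ depends only on the initial states within distance $l$ of $p$.
Since the measurements are relative, adding one vector $v$ to all these initial states adds $e^{At}v$ to $x_p(t)$.
Take $l=\lceil\Delta/2\rceil-1$ and agents $p,q$ at distance $\Delta$, whose balls of radius $l$ are disjoint.
For $t\leq\Delta T/2$, adding $v\neq0$ on the ball around $q$ changes $x_q(t)-x_p(t)$ by $e^{At}v\neq0$.
The two solutions cannot both be in consensus at time $t$.
\end{proof}

With a common upper bound $T$ and $h=T$, we have $W=(\nu+1)T$.
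For fixed $k$ and $\nu$, the best settling time is therefore of order $\Delta T$.
The next result shows that (A1) and (A2) are exact for two broad classes of timers.

\begin{theorem}\label{thm:converse}
Suppose that either (a) all timers have the same bounds, or (b) $\omega T_2^c<\pi$ for all $c$.
Then the following are equivalent.
\begin{enumerate}
\item Some deterministic causal controller with access to all samples, possibly centralized, nonlinear, and time-varying, achieves $e^{\gamma t}x^\circ(t)\to0$ for all initial agent states and all admissible sequences.
\item (A1) holds and all timers are regular.
\item (A1) and (A2) hold.
\end{enumerate}
In case (b) with $\gamma=0$, they hold if and only if $(A,B)$ is stabilizable and $(A,H)$ is detectable.
\hfill$\triangle$
\end{theorem}
\begin{proof}
Item~2 implies Item~3 since $\graph$ is connected, and Item~3 implies Item~1 by Theorem~\ref{thm:main}.
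Assume Item~1.

If (A1) fails, there is a complex row vector $\psi\neq0$ with $\psi B=0$, $\psi A=\lambda\psi$, and $\operatorname{Re}\lambda\geq-\gamma$.
Then $\psi(x_1-x_2)$ is $e^{\lambda t}$ times its initial value under any input, contradicting Item~1.

Suppose some timer is pathological.
In case (a), take $v$ and $(t_k)$ from Definition~\ref{def:regular}, and let every timer use this sequence.
In case (b), Lemma~\ref{lem:regular} gives an unobservable $v\in X\setminus\{0\}$, and we take any admissible sequences.
In both cases, adding $v$ to $x_1(0)$ while keeping the inputs changes no sample.
The controller therefore produces the same inputs from both initial states.
The two trajectories differ by $e^{At}v$ in the first agent only, so Item~1 contradicts~\eqref{eq:nodecay}.

The last statement follows from Items~2 and~3 of Lemma~\ref{lem:regular}.
\end{proof}

For arbitrary timers, we can still compare our assumptions with those of~\cite{ZP}.
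In the present notation, the controller there is $u_p=K_u\sum_c\eta_{pc}$, where $\dot\eta_{pc}=K_{pc}\eta_{pc}$ and $\eta_{pc}^+=He_{pc}$ when timer $c$ fires.
Let $\tilde\eta_c$ stack the errors $\eta_{pc}-He_{pc}$ over the channels of timer $c$.
The vector $\bar z\coloneqq(x^\circ,(\tilde\eta_c)_c)$ flows by $\dot{\bar z}=\mathsf F\bar z$ for a constant matrix $\mathsf F$.
For $\sigma>0$ and positive definite matrices $\mathsf P_0$ and $\mathsf P_c$, let
\begin{equation*}
\begin{aligned}
\mathsf P(\rho)&\coloneqq\operatorname{diag}\big(\mathsf P_0,(e^{\sigma\rho_c}\mathsf P_c)_c\big),\\
\mathsf M(\rho)&\coloneqq\mathsf F^\top\mathsf P(\rho)+\mathsf P(\rho)\mathsf F-\sigma\operatorname{diag}\big(0,(e^{\sigma\rho_c}\mathsf P_c)_c\big).
\end{aligned}
\end{equation*}
The hypothesis of~\cite[Theorem~1]{ZP} is that $\mathsf M(\rho)$ is negative definite for all $\rho\in\prod_c[0,T_2^c]$.

\begin{proposition}\label{prop:ZP}
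If $\mathsf M(\rho)+2\gamma\mathsf P(\rho)$ is negative definite for all $\rho\in\prod_c[0,T_2^c]$, then (A1) and (A2) hold.
In particular, the hypothesis of~\cite[Theorem~1]{ZP} implies that of Theorem~\ref{thm:main} with $\gamma=0$.
\hfill$\triangle$
\end{proposition}
\begin{proof}
The leading block of $\mathsf F$ is similar to a block diagonal matrix with blocks $A-\lambda_iBK_uH$, where the $\lambda_i$ are the nonzero Laplacian eigenvalues of $\graph$.
The leading block of the inequality shows that each $A-\lambda_iBK_uH+\gamma I$ is Hurwitz.
This gives (A1).

Suppose (A2) fails.
By Lemma~\ref{lem:graph}, the Laplacian of the regular channels has a non-constant null vector $f$.
Also, some timer is pathological.
Among the pathological timers choose one with the least $T_2^c$, and take its $v$ and $(t_k)$ from Definition~\ref{def:regular}.
Define a curve by $x(t)\coloneqq f\otimes e^{At}v$ and
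\begin{equation*}
\begin{aligned}
\eta_{pc}&\coloneqq He_{pc}, & \rho_c&\coloneqq0 &&\text{for regular }c,\\
\eta_{pc}&\coloneqq0, & \rho_c&\coloneqq t_{k+1}-t\ \text{ on }[t_k,t_{k+1}) &&\text{for pathological }c.
\end{aligned}
\end{equation*}
Then $\rho_c\in[0,T_2^c]$ for all $c$.
By the choice of $f$, $\sum_c\eta_{pc}=0$ for every $p$, so $x$ satisfies~\eqref{eq:agent} with $u_p=K_u\sum_c\eta_{pc}$.
The variables $\eta_{pc}=0$ satisfy their flow equations too.
Hence $\dot{\bar z}=\mathsf F\bar z$ holds in every block except possibly those of regular timers, and in those blocks $\bar z$ vanishes.

Since $\mathsf P$ is block diagonal, $V\coloneqq\bar z^\top\mathsf P(\rho)\bar z$ satisfies $\dot V=\bar z^\top\mathsf M(\rho)\bar z$ between the instants $t_k$.
At each $t_k$ all the $\tilde\eta_c$ vanish, so $V$ is continuous.
By compactness, $\dot V\leq-2\gamma'V$ for some $\gamma'>\gamma$.
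Thus $e^{\gamma t}x^\circ(t)=(\WV^\top f)\otimes e^{\gamma t}e^{At}v$ tends to zero, contradicting~\eqref{eq:nodecay}.
\end{proof}

The nested design uses the graph and gives different agents different parameters.
Both features can be removed if every agent acts with the same period.
Fix $\bar N\geq2$.
Let $\bar g_1,\dots,\bar g_\ell$ be the reciprocals of the nonzero Laplacian eigenvalues of all connected graphs with at most $\bar N$ nodes.
For an integer $r\geq0$, the \emph{script} $\mathtt S_r$ is the word
\begin{equation}\label{eq:script}
\mathtt{read},\ \mathtt{act}(\bar g_1),\ \mathtt{read},\ \mathtt{act}(\bar g_2),\ \dots,\ \mathtt{read},\ \mathtt{act}(\bar g_\ell),\ \mathtt{read},
\end{equation}
padded with $r+1$ copies of the idle instruction $\mathtt{act}(0)$ at the start, at the end, and between consecutive entries.
The next lemma gives a program whose shifted copies always run some script almost together.

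\begin{lemma}\label{lem:program}
There are integers $P,\Lambda$ and a program $\iota$ of length $P$ with the following property.
For any $N\leq\bar N$ offsets $\varphi_p\in\ZZ_P$, there are integers $r\geq0$, $b$, and $b_p\in[b-r,b]$ such that $\mathtt S_r$ has length at most $\Lambda$ and occurs in $\iota$ starting at position $b_p+\varphi_p$, for every $p$.
\hfill$\triangle$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:program}.
\end{proof}

\begin{theorem}\label{thm:anon}
Suppose (A1) holds and $[T_1,T_2]$ is regular.
Let every agent use all its channels, the program $\iota$ of Lemma~\ref{lem:program}, and $\Theta_1^p=\Theta_2^p=W$.
Then, on every clustered network with at most $\bar N$ agents and timer bounds $[T_1,T_2]$, the conclusions of Theorem~\ref{thm:main} hold with $t^\ast=(P+2\Lambda+1)W$.
\hfill$\triangle$
\end{theorem}
\begin{proof}
Here $\lap$ is the symmetric Laplacian of $\graph$.
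Fix a maximal reduced solution, and call $[kW,(k+1)W)$ slot $k$.
In each slot $k\geq1$, agent $p$ acts exactly once and executes $\iota(k+\varphi_p)$, where $\varphi_p$ depends on its initial timer and counter.
Apply Lemma~\ref{lem:program}, and shift $b$ and the $b_p$ by a multiple of $P$ so that $\Lambda+2\leq b\leq\Lambda+P+1$.
Then agent $p$ runs $\mathtt S_r$ from slot $b_p\geq2$, and all agents finish by time $t^\ast$.

For $0\leq i\leq2\ell+2$, let \emph{stage} $i$ consist of the action of each agent $p$ in slot $b_p+i(r+2)-1$.
Stages $1,\dots,2\ell+1$ execute the entries of~\eqref{eq:script}, while stages $0$ and $2\ell+2$ are the actions just before and just after the script.
As $b_p\in[b-r,b]$, a full slot separates consecutive stages, so they are more than $W$ apart in time.
Between the end of stage $0$ and the start of stage $2\ell+2$, only the actions of even stages can be moves.

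Lemma~\ref{lem:exact} therefore applies to every $\mathtt{read}$ in stage $2i-1$, for $1\leq i\leq\ell+1$.
Let $\bar\chi$ be the free solution that agrees with $\chi$ during that stage.
Since $\dot\mu_p=A\mu_p$, we have $\mu_p(t)=-(\lap\bar\chi(t))_p$ from this $\mathtt{read}$ through the action of $p$ in stage $2i$.
For $i\leq\ell$, it follows from~\eqref{eq:chi} that $\chi=(I-\bar g_i\lap)\bar\chi$ once stage $2i$ is complete.

These factors commute with the free flow, and $\prod_i(I-\bar g_i\lap)$ annihilates every eigenvector of $\lap$ with nonzero eigenvalue.
So all the $\chi_p$ agree after stage $2\ell$.
At the end of stage $2\ell+1$, Lemma~\ref{lem:exact} and~\eqref{eq:instr} give $Y=0$ and $w=\mu=0$, whence $x^\circ=0$.
By linearity, $z$ remains zero, and Lemma~\ref{lem:ges} applies.
\end{proof}

\begin{remark}
The program $\iota$ can be found by a finite search, but our bound on its length is enormous, so Theorem~\ref{thm:anon} is an existence result.
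Suppose instead that the graph is known and the clocks are synchronized, as assumed in~\cite{ZP}.
Then all offsets can be made equal, and the program $\mathtt S_0$ built from the spectrum of $\graph$ suffices.
Its length is at most $4N-1$, and the same proof gives $t^\ast\leq8NW$ for the synchronized solutions.
\end{remark}

\section{Robustness}\label{sec:robust}
Add a measurable, essentially bounded disturbance $\delta^x_p$ to $\dot x_p$ in~\eqref{eq:agent}.
Also add a bounded noise $\delta^y_{pc}$ to the new sample in~\eqref{eq:Y}.
Let $\vert\delta^x\vert_\infty$ and $\vert\delta^y\vert_\infty$ be the supremum norms of the stacked perturbations.

\begin{theorem}\label{thm:iss}
Under the hypotheses and design of Theorem~\ref{thm:main} or Theorem~\ref{thm:anon}, $\attr$ is ISS for the perturbed system.
With $\kappa$ and $\alpha$ from~\eqref{eq:rate},
\begin{equation*}
\vert\xi(t,j)\vert_\attr\leq\kappa e^{-\alpha t}\vert\xi(0,0)\vert_\attr+\frac{\kappa}{\alpha}\vert\delta^x\vert_\infty+\frac{\kappa N^\ast}{1-e^{-\alpha T_{\min}}}\vert\delta^y\vert_\infty
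\end{equation*}
along every solution.
\hfill$\triangle$
\end{theorem}
\begin{proof}
The perturbations do not affect $\vartheta$, and they enter the equations for $z$ additively.
A tail of a timing trajectory is again a timing trajectory.
Hence, by~\eqref{eq:rate}, the nominal transition matrix from $(t',j')$ to $(t,j)$ has norm at most $\kappa e^{-\alpha(t-t')}$.
By variation of constants, the disturbance contributes at most $\kappa\vert\delta^x\vert_\infty/\alpha$.
The jumps of one timer are at least $T_{\min}$ apart, so its noise contributes at most $\kappa\vert\delta^y\vert_\infty\sum_{i\geq0}e^{-i\alpha T_{\min}}$.
Summing over the timers gives the bound, and Lemma~\ref{lem:complete} converts decay in $t$ into decay in $t+j$.
\end{proof}

\section{Examples \& Discussion}\label{sec:example}
\subsection{Unstable Agents on a Path}
Let $N\geq4$ agents $\dot x_p=\lambda x_p+u_p$, $y_p=x_p$, with $\lambda>0$, form one cluster on a path.
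Let all timers have the upper bound $T$.

Consider first the controller of~\cite{ZP} with arbitrary gains, and let all timers fire together with period $T$.
Over one period, $x$ is multiplied by $e^{\lambda T}I-\operatorname{diag}(\beta)\mathsf E\mathsf E^\top$.
Here $\mathsf E$ is the incidence matrix of the consistently oriented path, and the numbers $\beta_p\in\RR$ depend on the gains.
The vector of edge differences $\mathsf E^\top x$ is thus multiplied by the symmetric matrix
\begin{equation*}
Q\coloneqq e^{\lambda T}I-\mathsf E^\top\operatorname{diag}(\beta)\mathsf E.
\end{equation*}
Consensus from all initial states requires $\Vert Q\Vert<1$.
The entries next to the diagonal of $Q$ are $\beta_2,\dots,\beta_{N-1}$, so these must be less than $1$ in modulus.
Let $f_i\coloneqq\sin(\pi(i-1)/(N-2))$ for $i\in[N-1]$.
Then $f_1=f_{N-1}=0$, and $f^\top Qf<\Vert f\Vert^2$ yields
\begin{equation*}
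(e^{\lambda T}-1)\Vert f\Vert^2<\sum_{p=2}^{N-1}\beta_p(f_p-f_{p-1})^2\leq4\sin^2\Big(\frac{\pi}{2(N-2)}\Big)\Vert f\Vert^2.
\end{equation*}
Consequently, $T<\pi^2/(\lambda(N-2)^2)$ is necessary for that controller, however it is tuned or analyzed.

Theorem~\ref{thm:main} applies for every $T$, with $\nu=1$, $h=T$, and $W=2T$.
Take $o=1$.
The remaining path has tree-depth $\lceil\log_2N\rceil$, so the recursion in the proof of Corollary~\ref{cor:time} gives $t^\ast\leq18N^{\log_23}\,T$, independently of $\lambda$.

For $N=4$, the first pivot is agent $3$, and $(g_2,g_3,g_4)=(\frac12,2,1)$.
Agents $2$ and $4$ may act at any intervals in $[\frac32W,2W]$, and agent $3$ at any intervals in $[\frac92W,5W]$.
While agent $3$ waits, the others reach $\chi_2=(\chi_1+\chi_3)/2$ and $\chi_4=\chi_3$.
Agent $3$ then finds $\hat e_3=(\chi_1-\chi_3)/2$, and its gain $2$ brings $\chi_3$ exactly to $\chi_1$.
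Agents $2$ and $4$ follow.

\subsection{Double Integrators with Position Outputs}
For a double integrator with position output, $A-\lambda_iBK_uH$ has zero trace for every $K_u$.
The inequality of~\cite{ZP} is therefore infeasible on every network, however fast the sampling.
This agent is controllable and observable, with $X=\RR^2$ and $\omega=0$.
Theorem~\ref{thm:main} gives fixed-time consensus on every clustered network and for all timer bounds, with two stored samples per channel.

\subsection{Limitations}
The controllers use the exact agent model, and they leave unstable agents without input for long periods.
The constant $\kappa$, and with it the noise gain in Theorem~\ref{thm:iss}, can be very large.
We have not optimized it.

\section{Conclusion}
For stabilizable identical LTI agents with regular timers, exponential consensus over a clustered network requires neither fast sampling, nor messages, nor a common time origin.
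Our conditions are strictly weaker than the matrix inequality of~\cite{ZP}, and they are necessary for the two classes of timers in Theorem~\ref{thm:converse}.
Outside these classes we have proved only sufficiency.
It also remains open whether linear controllers with unsynchronized clocks can avoid the exponential dependence on tree-depth in~\eqref{eq:time}.

\appendix
\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
Suppose $\lap_{SS}f=0$ with $f\neq0$, and extend $f$ by zero outside $S$.
After a change of sign, $f$ has a positive maximum at some $p\in S$.
Since $(\lap f)_p=0$, every in-neighbor of $p$ attains the same maximum, and so lies in $S$.
Repeating this backwards along a path from $o$ to $p$ gives $o\in S$, a contradiction.
Thus $\lap_{SS}$ is invertible.
With $S'=S\setminus\{p\}$, Cramer's rule gives $[\lap_{SS}^{-1}]_{pp}=\det\lap_{S'S'}/\det\lap_{SS}\neq0$ for every $p\in S$, where an empty determinant equals $1$.

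If there is no root, at least two strongly connected components have no incoming arc.
The rows of $\lap$ indexed by such a component are supported on it and have zero sums, so they are linearly dependent.
Hence $\lap$ has rank at most $N-2$, and its kernel contains a non-constant vector.
\hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
\textbf{Item 1}: Suppose no $\nu$ works.
Since $e^{At}$ maps $X\setminus\{0\}$ onto itself, for each $\nu$ there is a unit vector in $X$ whose output vanishes at $\nu$ instants that start at $0$ and have increments in $[T_1,T_2]$.
Along a diagonal subsequence, the vectors and each of the increments converge.
By continuity, the limits show that the interval is pathological.

\smallskip
\noindent\textbf{Item 2}: The output of an unobservable vector vanishes identically.

\smallskip
\noindent\textbf{Item 3}: For $v\in X\setminus\{0\}$, some component $f$ of $He^{At}v$ is not identically zero.
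It is an entire function of exponential type, and $\vert f(\mathrm iy)\vert=O\big((1+\vert y\vert)^ne^{\omega\vert y\vert}\big)$ for real $y$.
For any distinct positive zeros $t_k$ of a nonzero entire function of exponential type, Carleman's formula~\cite[Section~3.7]{Tit} gives, as $r\to\infty$,
\begin{equation*}
\sum_{1<t_k<r}\Big(\frac1{t_k}-\frac{t_k}{r^2}\Big)\leq\frac1{2\pi}\int_1^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log\vert f(\mathrm iy)f(-\mathrm iy)\vert\,dy+O(1).
\end{equation*}
The right side is at most $(\omega/\pi)\log r+O(1)$.
For a sequence as in Definition~\ref{def:regular}, we have $kT_1\leq t_k\leq kT_2$, so the left side is at least $(\log r)/T_2-O(1)$.
A pathological interval therefore has $\omega T_2\geq\pi$.

If $\omega=0$, then $f$ is annihilated by a product of $\dim X$ operators $d/dt-\lambda$ with real $\lambda$.
Repeated use of Rolle's theorem shows that $f$ has fewer than $\dim X$ real zeros.

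Finally, exclude the discrete set of $T$ for which $(\lambda-\lambda')T\in2\pi\mathrm i\ZZ\setminus\{0\}$ for two eigenvalues $\lambda,\lambda'$ of $A$ on $X$.
For all other $T$, sampling with period $T$ preserves observability~\cite{KHN}, so $\dim X$ consecutive samples determine $v\in X$.
This rank condition persists under small changes of the increments.
\hfill\qedsymbol

\section{Proof of Lemma~\ref{lem:program}}\label{app:program}
The length of $\mathtt S_r$ is $\vert\mathtt S_r\vert=(2\ell+2)(r+2)-1>2r$.
Let $J\coloneqq\binom{\bar N}{2}$, $r_0\coloneqq0$, $r_{i+1}\coloneqq\vert\mathtt S_{r_i}\vert$, and $\Lambda\coloneqq r_{J+1}$.
Take $P>4\Lambda$.
Choose the entries of $\iota$ independently and uniformly from the $\ell+2$ instructions that occur in the scripts.
It suffices to treat $N=\bar N$, since a shorter list of offsets can be extended.

Fix the offsets.
There are at most $J$ pairwise cyclic distances, so one of the $J+1$ intervals $(r_i,r_{i+1}]$ contains none of them.
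Set $r\coloneqq r_i$.
Since $2r<r_{i+1}$, being within cyclic distance $r$ is an equivalence relation on the offsets.
Since $P>4r$, each class has a member $\bar\varphi$ such that all its members have the form $\bar\varphi+e$ with $0\leq e\leq r$.
The representatives $\bar\varphi$ of different classes are more than $\vert\mathtt S_r\vert$ apart.

For $b\in\ZZ_P$, let $E_b$ be the event that $\mathtt S_r$ occurs in $\iota$ starting at $b+\bar\varphi$ for every representative $\bar\varphi$.
If $E_b$ holds, the required property holds with $b_p\coloneqq b-e$ for $\varphi_p=\bar\varphi+e$.
The event prescribes the entries on at most $\bar N$ disjoint arcs of length at most $\Lambda$.
Its probability is thus at least $\pi_0\coloneqq(\ell+2)^{-\bar N\Lambda}$.

The events $E_b$ and $E_{b'}$ involve a common entry only if $b'-b$ is at cyclic distance less than $\Lambda$ from a difference of two, possibly equal, representatives.
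For each $b$, this happens for at most $2\bar N^2\Lambda$ values of $b'$, including $b$.
A greedy choice gives at least $P/(2\bar N^2\Lambda)$ events that involve pairwise disjoint sets of entries, and these events are independent.
Summing over the $P^{\bar N}$ lists of offsets, the probability that $\iota$ fails for some list is at most
\begin{equation*}
P^{\bar N}\exp\Big(-\frac{\pi_0P}{2\bar N^2\Lambda}\Big).
\end{equation*}
Neither $\pi_0$ nor $\Lambda$ depends on $P$, so this is less than $1$ for large $P$.
\hfill\qedsymbol

\begin{thebibliography}{99}
\small
\bibitem{Pham} V.~T. Pham, N. Messai, N. Manamanni, Impulsive observer-based control in clustered networks of linear multi-agent systems, IEEE Trans. Netw. Sci. Eng. 7 (2020).
\bibitem{PS} S. Phillips, R.~G. Sanfelice, Robust distributed synchronization of networked linear systems with intermittent information, Automatica 105 (2019).
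\bibitem{XSR} F. Xiao, Y. Shi, W. Ren, Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays, arXiv:1710.02014 (2017).
\bibitem{Menard} T. M\'enard, S.~A. Ajwad, E. Moulay, P. Coirault, M. Defoort, Leader-following consensus for multi-agent systems with nonlinear dynamics subject to additive bounded disturbances and asynchronously sampled outputs, arXiv:2007.00921 (2020).
\bibitem{XW} F. Xiao, L. Wang, Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays, IEEE Trans. Autom. Control 53 (2008).
\bibitem{AT} A. Abdessameud, A. Tayebi, Cooperative output regulation of linear multi-agent systems with communication constraints, arXiv:1610.01461 (2016).
\bibitem{BMZ} G. Barkai, L. Mirkin, D. Zelazo, An emulation approach to output-feedback sampled-data synchronization, in: Proc. European Control Conf., 2024.
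\bibitem{YX} K. You, L. Xie, Network topology and communication data rate for consensusability of discrete-time multi-agent systems, IEEE Trans. Autom. Control 56 (2011).
\bibitem{CLH} Y. Chen, T. Liu, J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975 (2026).
\bibitem{AM} B.~D.~O. Anderson, J.~B. Moore, Time-varying feedback laws for decentralized control, IEEE Trans. Autom. Control 26 (1981).
\bibitem{Kib} A.~Y. Kibangou, Graph Laplacian based matrix design for finite-time distributed average consensus, in: Proc. American Control Conf., 2012.
\bibitem{HJOV} J.~M. Hendrickx, R.~M. Jungers, A. Olshevsky, G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, Automatica 50 (2014).
\bibitem{DYC} J. Dai, J.-W. Yi, L. Chai, Fast consensus of high-order multi-agent systems, arXiv:2205.08063 (2022).
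\bibitem{ZF} K.-K. Zhang, E. Fridman, Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems, arXiv:2610.38417 (2026).
\bibitem{ZP} F.~M. Zegers, S. Phillips, Consensus over clustered networks using intermittent and asynchronous output feedback, arXiv:2408.11752 (2024).
\bibitem{WLYGX} L.~Y. Wang, C. Li, G.~G. Yin, L. Guo, C.-Z. Xu, State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations, IEEE Trans. Autom. Control 56 (2011).
\bibitem{Kab} P.~T. Kabamba, Control of linear systems using generalized sampled-data hold functions, IEEE Trans. Autom. Control 32 (1987).
\bibitem{Ins} T. Insperger, Act-and-wait concept for continuous-time control systems with feedback delay, IEEE Trans. Control Syst. Technol. 14 (2006).
\bibitem{Mayne} D.~Q. Mayne, The design of linear multivariable systems, Automatica 9 (1973).
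\bibitem{George} A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973).
\bibitem{ZHS} R. Zheng, J.~C. Hou, L. Sha, Asynchronous wakeup for ad hoc networks, in: Proc. ACM MobiHoc, 2003.
\bibitem{NO} J. Ne\v{s}et\v{r}il, P. Ossona de Mendez, Sparsity: Graphs, Structures, and Algorithms, Springer, 2012.
\bibitem{GST} R. Goebel, R.~G. Sanfelice, A.~R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.
\bibitem{KHN} R.~E. Kalman, Y.~C. Ho, K.~S. Narendra, Controllability of linear dynamical systems, Contributions to Differential Equations 1 (1963).
\bibitem{Tit} E.~C. Titchmarsh, The Theory of Functions, 2nd ed., Oxford University Press, 1939.
\end{thebibliography}

\end{document}
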